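# Weak variance and exponential inequalities for suprema of counting processes around their compensator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reynaud-Bouret (2006) proved that a supremum of integrals with respect to a compensated counting process satisfies Bernstein's inequality around its compensator. In her variance term the supremum lies inside the integral, whereas in Talagrand's inequality it lies outside. We move it outside, for any counting process with a finite, absolutely continuous compensator and any countable family of predictable integrands. If the integrands are bounded by $b$ and each integral has bracket at most $\sigma^2$, the variance term is of order $\sigma^2+(\sigma+b)m$, for both tails, as long as the compensator of the supremum stays below $m$. A version under a moment condition contains the 2006 theorem. For bounded integrands we also prove a Bennett-type bound on the upper tail. When $m\geq\sigma+2b$, it is optimal in the worst case, up to universal constants, at every level $e^{-u}$ with $u\geq1$. The extremal example shows that Talagrand's inequality in its usual form is false for general predictable integrands.

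*MSC:* 60E15; 60G55

*Keywords:* Exponential inequalities; Counting process; Compensator; Weak variance

## 1. Introduction

Adaptive estimation of the intensity of a counting process $N$ with compensator $\Lambda$ requires deviation bounds for suprema of the form
$$Z_t=\sup_{a\in\mathcal A}\int_0^tH_{a,s}\,(dN_s-d\Lambda_s).$$
For independent observations, such bounds are due to Talagrand (1996) and, with sharp constants, to Bousquet (2002). Reynaud-Bouret (2003) obtained their analogue for Poisson processes and deterministic integrands. These inequalities involve the *weak variance*, here $\sup_a\int H_a^2\,d\Lambda$.

For general counting processes and predictable integrands, Reynaud-Bouret (2006, Theorem 1) identified the compensator $A$ of $Z$ and proved Bernstein's inequality for $Z-A$ with the *strong variance* $\int\sup_aH_a^2\,d\Lambda$. In a model of dimension $d$, this is typically $d$ times the weak variance. She left open whether supremum and integral can be exchanged, and suggested that this might require independence.

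Later inequalities concern single integrals or their squares (Hansen et al., 2015; Le Guével, 2021), classes of controlled entropy (Comte et al., 2011; Rakhlin and Sridharan, 2017), or matrix and Hilbert norms (Bacry et al., 2018; Janz, 2026). To our knowledge, none of them controls $Z-A$ by the weak variance for an arbitrary family.

We show that the exchange is possible and determine its cost. Suppose that $\Lambda$ is finite and absolutely continuous, that $|H_a|\leq b$, and that the weak variance is at most $\sigma^2$. Then, with probability at least $1-e^{-u}$, at all times such that $A_t\leq m$,
$$Z_t-A_t\leq\sqrt{2\sigma^2u}+\sqrt{8(\sigma+b)mu}+2(\sigma+b)u .$$
Bousquet's variance term is $\sigma^2+2b\,\mathbb EZ$. The cost of dependence is therefore the replacement of $b$ by $\sigma+b$, and we prove that it cannot be avoided.

The proof follows one maximizing index and replaces it only when it has fallen behind by $\sigma$. The compensator turns out to control the number of replacements. Stopping at successive exceedances goes back to Hoffmann-Jørgensen (1974). Leaders that are rarely replaced are familiar in online learning (Kalai and Vempala, 2005), and Rakhlin and Sridharan (2017) derive tail bounds from predictable strategies.

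Section 2 gives the decomposition, Section 3 the inequalities and Section 4 the lower bounds. Section 5 treats $\chi^2$-type statistics. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants.

## 2. Decomposition of the supremum

We work with a filtration satisfying the usual conditions. Let $N$ be a counting process with compensator $\Lambda$, let $M=N-\Lambda$, and fix $T\in(0,\infty]$. Let $\{H_a,\ a\in\mathcal A\}$ be a countable family of predictable processes, set to $0$ after $T$, and let $\bar H_s=\sup_a|H_{a,s}|$. The following assumption is in force throughout.

**Assumption 1.** $\Lambda$ is absolutely continuous, $\bar H$ is finite, and $\int_0^T(1+\bar H_s)\,d\Lambda_s<\infty$ almost surely.

If $U$ is predictable and $\int_0^T|U|\,d\Lambda<\infty$ a.s., then $\int_0^T|U|\,dN<\infty$ a.s. and $\int U\,dM$ is a local martingale (Brémaud, 1981, Chapter II). In particular $N_T<\infty$, and all our integrals are pathwise. Put
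$$X^a_t=\int_0^tH_{a,s}\,dM_s,\qquad Z_t=\sup_aX^a_t,\qquad D_s=\sup_a\,(X^a_{s-}+H_{a,s})-\sup_aX^a_{s-}.$$
The process $D$ is predictable and $|D|\leq\bar H$. The next statement is essentially Proposition 1 of Reynaud-Bouret (2006). We recall the argument because we need the approximation.

**Proposition 1.** *The process $A=Z-\int D\,dM$ is continuous and nondecreasing, so it is the compensator of $Z$. If finite sets $\mathcal A_k$ increase to $\mathcal A$, the corresponding processes satisfy, almost surely, $Z^k_t\to Z_t$ and $A^k_t\to A_t$ for every $t$.*

**Proof.** Let $\mathcal A$ be finite, and let $\hat a_s$ be the first index maximizing $X^a_{s-}$. Between jumps, $Z$ is a maximum of finitely many absolutely continuous functions, so its derivative is almost everywhere that of a maximizer. Hence $dZ=D\,dN-H_{\hat a}\,d\Lambda$ and $dA=(D-H_{\hat a})\,d\Lambda$, where $0\leq D-H_{\hat a}\leq2\bar H$.

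In general, $Z^k\to Z$ and $D^k\to D$ pointwise, so $A^k\to A$ pointwise by dominated convergence. The bounds $0\leq A^k_t-A^k_s\leq2\int_s^t\bar H\,d\Lambda$ pass to the limit. □

For the rest of this section, $\mathcal A$ is finite. Fix $\sigma>0$ and $b\geq0$, and write
$$\ell=\sigma+2b,\qquad I_s=\mathbf 1\{\bar H_s\leq b\}.$$
Let $\tau_0=0$. When $\tau_j<\infty$, let $a_j$ be the first index attaining $Z_{\tau_j}$, and define
$$\tau_{j+1}=\inf\{t>\tau_j:\ Z_t-X^{a_j}_t\geq\sigma\},\qquad G^j_t=(Z-X^{a_j})_{t\wedge\tau_{j+1}}\mathbf 1\{t\geq\tau_j\}.$$
We call $a_j$ the $j$th leader and $G^j\geq0$ its gap. Let $n_t$ be the number of $j\geq1$ with $\tau_j\leq t$. By right continuity,
$$G^j_t\geq\sigma\qquad\text{for }0\leq j<n_t. \tag{1}$$
Thus $\sigma n_t\leq2\int_0^T\bar H\,(dN+d\Lambda)<\infty$.

For $s\in(\tau_j,\tau_{j+1}]$, set
$$\tilde H_s=H_{a_j,s},\qquad J_s=D_s-\tilde H_s,\qquad\gamma_s=G^j_{s-}.$$
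These processes are predictable, and $dG^j=J\,dM+dA$ on this interval. Since $\gamma_s+J_s=\max_a(X^a_{s-}+H_{a,s})-(X^{a_j}_{s-}+H_{a_j,s})$, we have
$$0\leq\gamma\leq\sigma,\qquad\gamma+J\geq0,\qquad|J|\leq2\bar H. \tag{2}$$
Finally,
$$Z-A=L+K+S,\qquad L=\int I\tilde H\,dM,\quad K=\int IJ\,dM,\quad S=\int(1-I)D\,dM. \tag{3}$$

Up to time $t$, the martingale $L$ involves only $1+n_t$ members of the family. The following lemma controls $K$ and $n$ simultaneously in terms of $A$.

**Lemma 1.** *Let $g:[0,\infty)\to(0,\infty)$ be concave and $C^1$, with $g(0)=1$. Let $\beta\in\mathbb R$ be such that $y\mapsto e^{\beta y}g(y)$ is concave on $[0,\ell]$. Then*
$$\mathcal G_t=\exp\big(\beta K_t-g'(0)A_t\big)\prod_{j\leq n_t}g(G^j_t)$$
*is a supermartingale.*

**Proof.** Let $f_s(y)=e^{\beta I_sy}g(y)$ and $U_s=f_s(\gamma_s+J_s)/f_s(\gamma_s)-1$. A change of leader introduces a factor $g(0)=1$. A jump of $N$ at time $s$ multiplies $\mathcal G$ by $1+U_s$. Between jumps, the current gap moves by $dA-J\,d\Lambda$ and $K$ moves by $-IJ\,d\Lambda$. The chain rule gives
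$$\frac{d\mathcal G_s}{\mathcal G_{s-}}=U_s\,dM_s+\Big[U_s-\frac{f_s'(\gamma_s)}{f_s(\gamma_s)}J_s\Big]d\Lambda_s+\Big[\frac{g'(\gamma_s)}{g(\gamma_s)}-g'(0)\Big]dA_s .$$

If $I_s=1$, then $\gamma_s$ and $\gamma_s+J_s$ lie in $[0,\ell]$ by (2). If $I_s=0$, then $f_s=g$. In both cases $f_s$ is concave between these two points, so the first bracket is nonpositive. A positive concave function on $[0,\infty)$ is nondecreasing, so $g\geq1$ and $0\leq g'\leq g'(0)$. Hence the second bracket is nonpositive too.

In both cases $|U|$ is at most a constant times $|J|\leq2\bar H$, so $\int\mathcal G_-U\,dM$ is a local martingale. Thus $\mathcal G$ is a positive local supermartingale, and Fatou's lemma concludes. □

## 3. Exponential inequalities with the weak variance

We first fix a convenient way of combining exponential supermartingales. Say that a process $\xi$ has *scale* $s>0$ if $e^{\xi/s}$ is bounded above by a càdlàg supermartingale starting from $1$. Ville's maximal inequality then gives
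$$\mathbb P\Big(\sup_t\xi_t>su\Big)\leq e^{-u}. \tag{4}$$
If $\xi$ and $\xi'$ have scales $s$ and $s'$ and $k>0$, then $\xi+k\xi'$ has scale $s+ks'$, by convexity of the exponential.

Let $\phi(y)=e^y-y-1$. If $U$ is predictable and $\int_0^T(|U|+\phi(U))\,d\Lambda<\infty$ a.s., then
$$\exp\Big(\int U\,dM-\int\phi(U)\,d\Lambda\Big) \tag{5}$$
is the stochastic exponential of $\int(e^U-1)\,dM$. It is a positive local martingale, hence a supermartingale.

In the main theorem, the strong variance is paid only where the envelope exceeds a level $b$, which may be chosen freely. Truncations of this kind are classical in the independent case; see Adamczak (2008).

**Theorem 1.** *Under Assumption 1, let $b,\sigma,w,c\geq0$ be constants such that, almost surely,*
$$\sup_{a\in\mathcal A}\int_0^TH_{a,s}^2\mathbf 1\{\bar H_s\leq b\}\,d\Lambda_s\leq\sigma^2, \tag{6}$$
$$\int_0^T\bar H_s^k\,\mathbf 1\{\bar H_s>b\}\,d\Lambda_s\leq\frac{k!}2\,w\,c^{k-2}\quad\text{for all integers }k\geq2. \tag{7}$$
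*Let $\ell=\sigma+2b$. The following hold for each choice of sign.*

(a) *For all $m,u>0$,*
$$\mathbb P\Big(\exists t\leq T:\ A_t\leq m,\ \pm(Z_t-A_t)>2\sqrt{(\sigma^2+2\ell m)u}+5\ell u+\sqrt{2wu}+cu\Big)\leq e^{-u}.$$

(b) *For all $u\geq1$ and $0<\varepsilon\leq1$,*
$$\mathbb P\Big(\exists t\leq T:\ \pm(Z_t-A_t)>\varepsilon A_t+\frac{6\ell u}{\varepsilon}+\sqrt{2wu}+cu\Big)\leq e^{-u}.$$

Taking $b=\sigma=0$ and letting $m\to\infty$ gives part (b) of Theorem 1 of Reynaud-Bouret (2006), with the same constants. Her part (a) follows by taking for $c$ one third of the uniform bound. At the other extreme, if $\bar H\leq b$, we may take $w=c=0$ and the strong variance disappears. This improves the order of her bound whenever $\ell m+\ell^2(1+u)$ is small compared with the strong variance.

**Proof.** By continuity we may assume $\sigma,w>0$. Suppose first that $\mathcal A$ is finite, and fix $\rho,\rho'>0$. We treat the three terms of (3) in turn.

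*The leaders.* Condition (6) holds for all indices simultaneously, so $\int_0^tI\tilde H^2\,d\Lambda\leq\sigma^2(1+n_t)$. Since $\phi(y)/y^2$ is increasing, (5) shows that for every $\alpha>0$,
$$\pm L-\frac{\sigma^2\phi(\alpha b)}{\alpha b^2}(1+n)\quad\text{has scale }\frac1\alpha. \tag{8}$$
Here $\phi(\alpha b)/b^2$ means $\alpha^2/2$ if $b=0$. Choose $1/\alpha=1/\rho+b/3$ and use $\phi(y)\leq y^2/(2(1-y/3))$ for $0\leq y<3$. Then
$$\pm L-\frac{\rho\sigma^2}2(1+n)\quad\text{has scale }\frac1\rho+\frac b3. \tag{9}$$

*The gaps.* Set
$$\eta=\frac\rho{1+\rho\ell},\qquad\beta=\pm(\eta-\eta^2\ell)=\pm\frac{\rho}{(1+\rho\ell)^2},\qquad q(y)=\int_0^y(\ell-z)_+\,dz,\qquad g=e^{\eta^2q}.$$
For $|\beta'|\leq|\beta|$ and $0<y<\ell$,
$$\big(e^{\beta'y}g(y)\big)''=e^{\beta'y}g(y)\Big[\big(\beta'+\eta^2(\ell-y)\big)^2-\eta^2\Big]\leq0 .$$
We use this with $\beta'=\beta$ and with $\beta'=0$. As $g$ is $C^1$ and constant beyond $\ell$, Lemma 1 applies, with $g'(0)=\eta^2\ell$.

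By (1), $\sum_jq(G^j_t)\geq q(\sigma)n_t\geq\sigma^2n_t/2$. Dividing $\log\mathcal G$ by $|\beta|=\eta^2/\rho$, we find that
$$\pm K+\frac{\rho\sigma^2}2\,n-\rho\ell A\quad\text{has scale }\frac1\rho+2\ell+\rho\ell^2. \tag{10}$$

*The large values.* Since $|D|\leq\bar H$, condition (7) gives $\int_0^T\phi(\pm\alpha(1-I)D)\,d\Lambda\leq w\alpha^2/(2(1-c\alpha))$ for $\alpha>0$ with $c\alpha<1$. Taking $1/\alpha=1/\rho'+c$ in (5), we see that
$$\pm S-\frac{\rho'w}2\quad\text{has scale }\frac1{\rho'}+c. \tag{11}$$

Add (9), (10) and (11). The number $n$ of changes of leader cancels. Take $\rho'=\sqrt{2u/w}$, use $b\leq\ell/2$, and apply (4). With probability at least $1-e^{-u}$, for all $t\leq T$,
$$\pm(Z_t-A_t)\leq\rho\Big(\ell A_t+\frac{\sigma^2}2+\ell^2u\Big)+\frac{2u}\rho+\frac{13}6\ell u+\sqrt{2wu}+cu. \tag{12}$$

Now let $\mathcal A$ be countable. The argument above uses only that $\bar H$ is a predictable upper bound for the $|H_a|$ satisfying Assumption 1, (6) and (7). It therefore applies to each finite $\mathcal A_k$, with $\bar H$ and $I$ still those of the whole family. If (12) fails at some $t$, then by Proposition 1 it fails for $\mathcal A_k$ for all large $k$. Fatou's lemma thus extends (12) to $\mathcal A$.

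For (a), bound $A_t$ by $m$ and choose the best deterministic $\rho$. The first two terms of (12) become
$$2\sqrt{(\sigma^2+2\ell m)u+2\ell^2u^2}\leq2\sqrt{(\sigma^2+2\ell m)u}+2\sqrt2\,\ell u,$$
and $2\sqrt2+13/6<5$. For (b), take $\rho=\varepsilon/\ell$ and note that $1/2+1+2+13/6<6$. □

For bounded integrands, the upper tail has a finer form. Let $h(y)=(1+y)\log(1+y)-y$. For $v,b,u>0$, the deviation given by Bennett's inequality is
$$\mathsf B(v,b,u)=\min_{\lambda>0}\frac1\lambda\Big(u+\frac v{b^2}\phi(\lambda b)\Big)=\frac vb\,h^{-1}\Big(\frac{b^2u}v\Big),$$
where $h$ is inverted on $[0,\infty)$. It is classical that
$$\sqrt{2vu}\leq\mathsf B(v,b,u)\leq\sqrt{2vu}+bu/3. \tag{13}$$

**Theorem 2.** *Under Assumption 1, suppose that $\bar H\leq b$ and $\sup_a\int_0^TH_a^2\,d\Lambda\leq\sigma^2$ almost surely, with $\sigma,b>0$. Let $\ell=\sigma+2b$. For $m,u>0$, put*
$$x=\mathsf B(\ell m,\ell,u),\qquad Q(u)=x+\mathsf B\big(\sigma^2+\sigma(m+x),\,b,\,u\big).$$
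*Then*
$$\mathbb P\big(\exists t\leq T:\ A_t\leq m,\ Z_t-A_t>Q(u)\big)\leq e^{-u}.$$
*Moreover,*
$$Q(u)\leq\sqrt{2\sigma^2u}+\sqrt{8(\sigma+b)mu}+2(\sigma+b)u. \tag{14}$$

For a single integrand $A=0$, and letting $m\to0$ gives exactly Bennett's inequality.

**Proof.** Let $\mathcal A$ be finite and let $R=\sum_jG^j=K+A$. Here $I=1$, so $Z=L+R$. By (1) and (2), $n\leq R/\sigma$ and $0\leq G^j\leq\ell$.

For $\lambda>0$, put $\delta=\phi(\lambda\ell)/(\lambda\ell)$ and $g(y)=1+\lambda(1+\delta)y$. This is the chord of $e^{\lambda y}$ over $[0,\ell]$, so $g(G^j)\geq e^{\lambda G^j}$. By Lemma 1 with $\beta=0$, the process $R-(1+\delta)A$ has scale $1/\lambda$.

For $\alpha>0$, put $k=\sigma^2\phi(\alpha b)/(\alpha b^2)$. By (8), the process $L-k(1+R/\sigma)$ has scale $1/\alpha$. Add to it $1+k/\sigma$ times the preceding process and apply (4). With probability at least $1-e^{-u}$, for all $t$,
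$$Z_t\leq\frac u\alpha+k+\Big(1+\frac k\sigma\Big)\Big((1+\delta)A_t+\frac u\lambda\Big).$$
This extends to countable $\mathcal A$ as before.

Choose $\lambda$ so that $\delta m+u/\lambda=x$. The coefficient of $A_t$ exceeds $1$, so when $A_t\leq m$ we obtain
$$Z_t-A_t\leq x+\frac u\alpha+k\Big(1+\frac{m+x}\sigma\Big).$$
For the best $\alpha$, the right-hand side is $Q(u)$.

Finally, (13) gives $x\leq\sqrt{2\ell mu}+\ell u/3$, hence $\sqrt{m+x}\leq\sqrt m+\sqrt{\ell u/2}$. Using (13) again,
$$Q(u)\leq\sqrt{2\sigma^2u}+(\sqrt\ell+\sqrt\sigma)\sqrt{2mu}+\Big(\frac{\ell+b}3+\sqrt{\sigma\ell}\Big)u.$$
Since $\sqrt\ell+\sqrt\sigma\leq2\sqrt{\sigma+b}$ and $\sqrt{\sigma\ell}\leq\sigma+b$, this proves (14). □

## 4. Optimality

We first compute the order of $Q$. The function $\mathsf B$ is nondecreasing in $v$ and $u$, and homogeneous of degree one in $(v,u)$. Hence multiplying $v$ by $k\geq1$ multiplies $\mathsf B$ by at most $k$. From the formula for $h$,
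$$\mathsf B(v,b,u)\asymp\frac{bu}{\log(eb^2u/v)}\qquad\text{if }b^2u\geq v, \tag{15}$$
and the ratio of the two sides tends to $1$ as $b^2u/v\to\infty$.

**Lemma 2.** *Suppose that $\mu=m/\ell\geq1$. If $1\leq u\leq\mu$, then $Q(u)\asymp\sqrt{\ell mu}$. If $u\geq\mu$, then*
$$Q(u)\asymp\frac ur\big(b+\mathsf B(\sigma^2,b,r)\big),\qquad r=\log(eu/\mu).$$
*For fixed $\sigma,b,m$, we have $Q(u)\sim bu/\log\log u$ as $u\to\infty$.*

**Proof.** The first claim follows from (13) and (14).

Let $u\geq\mu$. Then $u/r\geq\mu$, so $\sigma\leq m\leq\ell u/r$. Also $x\asymp\ell u/r$ by (15). By homogeneity,
$$Q(u)\asymp\frac ur\big(\ell+\mathsf B(\sigma\ell,b,r)\big).$$
If $\sigma\geq b$, then $\ell\asymp\sigma\leq\mathsf B(\sigma^2,b,r)$. If $\sigma<b$, then $\ell\asymp b$, and (15) gives $\mathsf B(\sigma b,b,r)\asymp\mathsf B(\sigma^2,b,r)$. This proves the second claim.

For the third, $x\sim\ell u/\log u$, and the asymptotic form of (15) applies to the second term of $Q$. □

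**Theorem 3.** *There is a universal constant $\kappa$ with the following property. For all $\sigma,b>0$ and $m\geq\ell=\sigma+2b$, there exist a counting process and a countable predictable family satisfying the hypotheses of Theorem 2, with $A_T=\mathbb EZ_T=m$ almost surely, such that:*

(a) *$\mathbb P\big(Z_T-m\geq Q(u)/\kappa\big)\geq e^{-\kappa u}$ for all $u\geq1$;*

(b) *$\mathbb P\big(m-Z_T\geq\sqrt{\ell mu}/\kappa\big)\geq e^{-\kappa u}$ for $1\leq u\leq m/\ell$;*

(c) *$-\log\mathbb P(Z_T-m\geq z)\sim(z/b)\log\log z$ as $z\to\infty$.*

**Proof.** By scaling, assume $b=1$. Put $\theta=\sigma^2/2$ and $\mu=m/\ell$, and note that $\ell\asymp\sqrt{1+\theta}$.

*Step 1: construction.* Let $N$ be a Poisson process of rate $1$, and let $z_0=0$. We divide time into cycles $j=1,2,\dots$, each made of three consecutive periods. Each period is open on the left and closed on the right, hence predictable.

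- The *preparation* lasts for $\lceil z_{j-1}\rceil$ jumps, and is empty if $z_{j-1}=0$. On it, set $p_{j,s}=z_{j-1}/\lceil z_{j-1}\rceil$.
- The *waiting period* lasts until the next jump, at time $s_j$. On it, set $p_{j,s}=1$.
- The *excursion* lasts until $W^j_t=1+M_{s_j+t}-M_{s_j}$ hits $0$ or until $t=\theta$, whichever comes first. Let $\zeta_j\geq0$ be the final value of $W^j$, and let $z_j=z_{j-1}+\zeta_j$.

Set $p_j=0$ outside the first two periods of cycle $j$. We stop everything, including $N$, when the total time spent in waiting periods reaches $m$. This time is a.s. finite, so Assumption 1 will hold with $T=\infty$. A deterministic time change gives $T=1$ if desired.

Let $\mathcal B$ be the countable class of finite unions of intervals with rational endpoints and total length at most $\theta$. For $j\geq1$ and $B\in\mathcal B$, define
$$H_{(j,B),s}=p_{j,s}\mathbf 1_B(s)+\mathbf 1\{s\in\text{excursion }j\}.$$
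Then $0\leq H_{(j,B)}\leq1$ and $\int H_{(j,B)}^2\,d\Lambda\leq2\theta=\sigma^2$.

Finitely many jumps can be covered by a set of $\mathcal B$ of arbitrarily small length. Therefore
$$\sup_BX^{(j,B)}_t=\int_0^tp_j\,dN+\int_0^t\mathbf 1\{\text{excursion }j\}\,dM.$$
This process vanishes before cycle $j$. It climbs to $z_{j-1}$ during the preparation and stays there until $s_j$. It then equals $z_{j-1}+W^j$, and stays at $z_j$ after the excursion. As $(z_j)$ is nondecreasing and $W^j\geq0$ during the excursion, taking the supremum over $j$ gives
$$Z=\int\mathbf 1\{\text{waiting}\}\,dN+\int\mathbf 1\{\text{excursion}\}\,dM.$$
By uniqueness of the compensator, $A_t$ is the time spent waiting before $t$, so $A_T=m$.

By the strong Markov property, in the construction without stopping, the waiting times are independent standard exponential variables, independent of the i.i.d. sequence $(\zeta_j)$. Thus $Z_T=\zeta_1+\dots+\zeta_\Pi$, where $\Pi$ is Poisson with mean $m$ and independent of $(\zeta_j)$.

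*Step 2: the law of an excursion.* In this step $N$ denotes an unstopped Poisson process of rate $1$. Write $\zeta=W_{\theta\wedge T_0}$, where $W_t=1+N_t-t$ and $T_0$ is its hitting time of $0$.

The variable $T_0$ has Borel's (1942) distribution, $\mathbb P(T_0=k)=e^{-k}k^{k-1}/k!$ for $k\geq1$. By Stirling's formula, $\mathbb P(T_0>t)\asymp(1+t)^{-1/2}$. Optional stopping gives $\mathbb E\zeta=1$, so $\mathbb EZ_T=m$. It also gives
$$\mathbb E\zeta^2=1+\mathbb E(\theta\wedge T_0)\asymp\ell,$$
$$\mathbb E\zeta^4=1+\mathbb E\int_0^{\theta\wedge T_0}(6W_t^2+4W_t+1)\,dt\leq1+\theta(6\,\mathbb E\zeta^2+5)\lesssim\ell^3. \tag{16}$$

We claim that
$$\mathbb P\big(\zeta>\mathsf B(\theta,1,r)\big)\gtrsim\ell^{-1}r^{-1/2}e^{-r}\qquad\text{for }r\geq1. \tag{17}$$
Let $\bar\Phi$ be the standard Gaussian tail. The binomial inequality of Zubkov and Serov (2013) gives, in the Poisson limit,
$$\mathbb P(N_\theta\geq i)\geq\bar\Phi\Big(\operatorname{sgn}(i-\theta)\sqrt{2\theta h(i/\theta-1)}\Big)\qquad\text{for integers }i\geq1.$$
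Take $i=\lfloor\theta+\mathsf B(\theta,1,r)\rfloor$, the case $i=0$ being trivial. We get
$$\mathbb P\big(W_\theta>\mathsf B(\theta,1,r)\big)\geq\bar\Phi(\sqrt{2r})\gtrsim r^{-1/2}e^{-r}.$$
Given $N_\theta=k$, the jumps are $k$ independent uniform points, and adding a point only raises $W$. So $\mathbb P(T_0>\theta\mid N_\theta=k)$ is nondecreasing in $k$. The events $\{T_0>\theta\}$ and $\{W_\theta>\mathsf B(\theta,1,r)\}$ are therefore nonnegatively correlated, and (17) follows.

*Step 3: the range $1\leq u\leq\mu$.* Let $p=\lfloor u\rfloor$. The variable $Z_T-m$ is distributed as a sum of $p$ independent copies of a centered compound Poisson variable $Y$ of intensity $m/p\geq\ell$. By Step 2, $V=\mathbb EY^2\asymp m\ell/p\geq\ell^2$, and
$$\mathbb EY^4=3V^2+\frac mp\,\mathbb E\zeta^4\lesssim V^2.$$
Hölder's inequality gives $\mathbb EY_+=\mathbb EY_-\gtrsim\sqrt V$. By the Paley–Zygmund inequality, $\mathbb P(\pm Y\geq c_0\sqrt V)\geq c_0$ for a universal $c_0>0$. Hence
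$$\mathbb P\big(\pm(Z_T-m)\geq c_0\,p\sqrt V\big)\geq c_0^{\,p}.$$
Since $p\sqrt V\asymp\sqrt{\ell mu}\asymp Q(u)$, this proves (b), and (a) in this range.

*Step 4: the range $u\geq\mu$.* For $s>0$, the number of $j\leq\Pi$ with $\zeta_j\geq s$ is Poisson with mean $m\,\mathbb P(\zeta\geq s)$. As all $\zeta_j$ are nonnegative, for every integer $k\geq1$,
$$\mathbb P(Z_T\geq ks)\geq e^{-\nu}(\nu/k)^k\qquad\text{whenever }0<\nu\leq m\,\mathbb P(\zeta\geq s). \tag{18}$$

Let $r=\log(eu/\mu)$ and $y=1+\mathsf B(\theta,1,r)$. Then $y\geq1+\sigma\geq\ell/2$ by (13), and $Q(u)\asymp uy/r$ by Lemma 2.

If $\mathsf B(\theta,1,r)\geq1$, then $\mathsf B(\theta,1,r)\geq y/2$ and we apply (17). Otherwise $\theta<1/2$ by (13), so $\zeta\geq1/2\geq y/4$ surely. In both cases, (18) holds with $s=y/4$ and $\nu=\mu e^{-\kappa_1r}$, for a universal $\kappa_1>0$.

Take $k=\lceil16u/r\rceil$. Since $u/r\geq\mu\geq1$, we have $k\leq17u/r$ and $ks\geq2m$. Thus $ks-m\geq ks/2\gtrsim Q(u)$. Moreover $\nu\leq u$ and $\log(k/\nu)\lesssim r$, so $\nu+k\log(k/\nu)\lesssim u$. This proves (a).

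*Step 5: the far tail.* Fix $\sigma$ and $m$, and let $u\to\infty$. Take $r=(\log u)(\log\log u)$, $k=\lfloor u/r\rfloor$ and $s=\mathsf B(\theta,1,r)\sim r/\log r$. Then $ks\sim u/\log\log u$. By (17) and (18),
$$-\log\mathbb P(Z_T\geq ks)\leq k\big(r+O(\log u)\big)=(1+o(1))u.$$
This gives $-\log\mathbb P(Z_T-m\geq z)\leq(1+o(1))z\log\log z$. Theorem 2 and the last claim of Lemma 2 give the reverse inequality. □

By (a) and (b), the variance term $\ell m$ of Theorem 1 is necessary for both tails. By (c), Theorem 2 has the exact leading constant in the far tail. The restriction in (b) is natural: $m-Z_T\leq m-X^a_T$ for any fixed $a$, so lower deviations beyond $m$ are controlled by a single integral.

Theorem 3 also shows that there is no universal $\kappa'$ such that
$$\mathbb P\big(Z_T\geq\kappa'(\mathbb EZ_T+\sigma\sqrt u+bu)\big)\leq e^{-u}\qquad\text{for all }u\geq1$$
under the hypotheses of Theorem 2. Indeed, take $u$ large, $\sigma=1$, $b=1/u$ and $m=3$. By (a), Lemma 2 and (13), $Z_T\gtrsim u/\sqrt{\log u}$ with probability at least $e^{-\kappa u}$. The displayed inequality at level $2\kappa u$ would give $Z_T=O(\sqrt u)$ outside an event of smaller probability.

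## 5. Statistical applications

### 5.1. The $\chi^2$-type statistics

Let $f=(f_1,\dots,f_d)$ be predictable, with Euclidean norm $|f|$, and put
$$\chi_t^2=\sum_{i=1}^d\Big(\int_0^tf_i\,dM\Big)^2,\qquad C_t=\int_0^t|f|^2\,d\Lambda .$$
In model selection, $\chi_T^2$ is the stochastic error of a projection estimator, which the penalty has to dominate. The process $\chi$ is the supremum associated with $H_a=\langle a,f\rangle$, for $a$ in a countable dense subset of the unit sphere. Its strong variance is the trace $C_T$ of the matrix $\int_0^Tff^{\top}d\Lambda$. Its weak variance is the largest eigenvalue of that matrix.

### 5.2. An inequality with an explicit centering

As in Corollary 2 of Reynaud-Bouret (2006), we replace $A$ by $\sqrt C$. No deterministic bound on $C_T$ enters the result.

**Corollary 1.** *Under Assumption 1, suppose that $|f|\leq b$ and that the largest eigenvalue of $\int_0^Tff^{\top}d\Lambda$ is at most $\sigma^2$. Let $u\geq1$ and $0<\varepsilon\leq1/2$. With probability at least $1-2e^{-u}$, for all $t\leq T$,*
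$$\chi_t\leq(1+3\varepsilon)\sqrt{C_t}+\frac{42(\sigma+2b)u}\varepsilon .$$

**Proof.** Let $y=6\ell u/\varepsilon$. By Theorem 1(b), with probability at least $1-2e^{-u}$, we have $|\chi_t-A_t|\leq\varepsilon A_t+y$ for all $t$.

The compensator of $\chi^2$ is $C$. Since $\chi^2=2\int\chi_-\,d\chi+\int D^2\,dN$, it also equals $2\int\chi_-\,dA+\int D^2\,d\Lambda$. On the above event, therefore,
$$C_t\geq2\int_0^t\big((1-\varepsilon)A_s-y\big)\,dA_s=(1-\varepsilon)A_t^2-2yA_t.$$
Hence
$$A_t\leq\sqrt{\frac{C_t}{1-\varepsilon}}+\frac{2y}{1-\varepsilon}\leq(1+\varepsilon)\sqrt{C_t}+4y.$$
Inserting this in $\chi_t\leq(1+\varepsilon)A_t+y$ gives the result. □

### 5.3. Orders of magnitude

Consider any counting process on $[0,1]$ whose intensity, possibly random, is at most a constant $n$. Let $f_i$ be $\sqrt{d/n}$ times the indicator of the $i$th cell of a regular partition into $d\leq n$ cells. We may take $\sigma=1$ and $b=\sqrt{d/n}\leq1$, and $C_1\leq d$. Let $u\geq1$.

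Corollary 2 of Reynaud-Bouret (2006) bounds $\chi_1-\sqrt d$ by $3\sqrt{2du}+bu$. With $\varepsilon=\frac12\min(1,d^{-1/4}\sqrt u)$, Corollary 1 gives, with the same probability,
$$\chi_1-\sqrt d\lesssim d^{1/4}\sqrt u+u.$$
The deviation is now negligible compared with $\sqrt d$ whenever $u=o(\sqrt d)$. We do not claim that this is optimal for the Euclidean norm. For Poisson processes, the inequality of Reynaud-Bouret (2003) can be sharper.

The gain is larger for the maximum $Z=\max_i\int f_i\,dM$. Suppose that $d\geq3$ and $d\log d\leq n$. Bernstein's inequality and a union bound give $\sup_tZ_t\lesssim\sqrt{\log d}+u$ with probability at least $1-e^{-u}$. Theorem 1(b), with the minus sign and $\varepsilon=1/2$, transfers this bound to $A_1$. Theorem 1(a) then yields, with probability at least $1-4e^{-u}$,
$$\sup_t|Z_t-A_t|\lesssim(\log d)^{1/4}\sqrt u+u.$$
The strong variance gives a bound of order at least $\sqrt{du}$ when the intensity equals $n$.

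## 6. Conclusion

A supremum of integrals of uniformly bounded predictable processes concentrates around its compensator at a rate controlled by the weak variance, the uniform bound and the compensator itself. Neither independence nor an entropy condition is needed. Compared with the independent case, the variance term gains a summand of order $\sigma m$, and the worst far tail has exponent $(z/b)\log\log z$ instead of Bennett's $(z/b)\log z$. Theorem 3 shows that both changes are necessary when $m\geq\sigma+2b$. The best numerical constants in Theorem 1 remain unknown.
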